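# Dominant time constant of RC circuits: a short proof of the matrix inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandenberghe, Boyd and El Gamal showed that an RC circuit with symmetric positive semidefinite capacitance and conductance matrices $C$ and $G$ has dominant time constant at most $T$ exactly when $TG-C$ is positive semidefinite. The dominant time constant is therefore quasiconvex in parameters that enter $C$ and $G$ affinely, on the set where both matrices are positive semidefinite. We give a short, self-contained proof of this theorem. The main step is to differentiate a driving-point impedance, which is nonincreasing between poles.

The proof has two advantages. First, it needs no spectral theorem, matrix square root, extremal principle or Schur complement. Second, a single argument covers nonsingular and singular $C$ and $G$.

## 1 Introduction

Sizing wires and transistors by convex optimization requires a delay measure with suitable convexity properties. For RC trees with grounded capacitors, Fishburn and Dunlop [FD85] found such a measure in the Elmore delay [Elm48]. For circuits with resistor loops or coupling capacitors, Vandenberghe, Boyd and El Gamal [VBE96] introduced the *dominant time constant* $T^{\rm dom}$. Their method rests on the equivalence

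$$T^{\rm dom}\le T\quad\Longleftrightarrow\quad TG-C\succeq0, \tag{1}$$

for symmetric positive semidefinite $C$ and $G$, which turns a delay specification into a linear matrix inequality (LMI).

The substance of (1) is the implication from left to right, where knowledge of the poles has to be converted into an inequality valid for every vector. In [VBE96] the nonsingular case rests on the spectrum of the symmetric matrix $C^{-1/2}GC^{-1/2}$. The singular case, which arises when wires are removed from a design, takes a second argument with a change of coordinates and a Schur complement. The other standard route is Rayleigh's principle. Semidefinite versions of it are given by Achtziger and Kočvara [AK07] and by Nishioka and Kanno [NK24].

In this paper we obtain the implication from one derivative. Every value of the quadratic form of $sC+G$ is the value of an impedance. That impedance is nonnegative at $s=0$, and it cannot decrease as $s$ moves to the left until a pole is reached. Monotonicity of impedances is classical. It goes back to Foster [Fos24] and, for RC circuits, to Cauer [Cau26]. The same differentiation is used in spectral theory (see, *e.g.*, [LM06, §9]). Neither this fact nor (1) is new, and our contribution is to derive the second directly from the first. No cited result is used in the proofs.

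The circuit model is described in §2, and the dominant time constant is defined in §3. In §4 we prove (1), deduce quasiconvexity, and compare the proof with earlier ones. Section 5 gives an example, and §6 relates $T^{\rm dom}$ to the decay of the node voltages. Appendix A checks that our definition matches that of [VBE96] in the singular case.

## 2 Circuit model

### 2.1 General RC circuit

After a step in the sources, the deviation $v(t)\in\mathbf R^n$ of the node voltages from their final values is a differentiable solution of

$$C\frac{dv}{dt}=-Gv,\qquad t\ge0. \tag{2}$$

Our only assumption is that $C$ and $G$ are real, symmetric and positive semidefinite. We write $A\succeq0$ when $A$ is symmetric and $z^\top Az\ge0$ for all $z$. For such a matrix,

$$z^\top Az=0\quad\Longrightarrow\quad Az=0. \tag{3}$$

Indeed, if $z^\top Az=0$, then $(z+\epsilon w)^\top A(z+\epsilon w)=2\epsilon\,w^\top Az+\epsilon^2w^\top Aw$ is nonnegative for all real $\epsilon$. This forces $w^\top Az=0$ for every $w$.

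### 2.2 Floating voltages

Components of $v$ in $N=\ker C\cap\ker G$, such as the voltage of an unconnected node, have no effect on (2) or on the quadratic forms of $C$ and $G$. Let $V=N^\perp$. By symmetry, the ranges of $C$ and $G$ lie in $V$. If either matrix is nonsingular, then $V=\mathbf R^n$.

## 3 Dominant time constant

As in [AK07], we call a real number $\lambda$ an *eigenvalue* of the circuit if some vector $z$ satisfies

$$(\lambda C+G)z=0,\qquad Cz\ne0. \tag{4}$$

Then $z^\top Cz>0$ by (3), and $\lambda=-z^\top Gz/z^\top Cz\le0$. Allowing complex $\lambda$ and $z$ adds nothing: the same formula with conjugate transposes shows that $\lambda$ is real, and the real or imaginary part of $z$ then satisfies (4).

For real $s$ we have

$$s\text{ is not an eigenvalue}\quad\Longleftrightarrow\quad sC+G\text{ is invertible on }V. \tag{5}$$

To see this, note that a null vector of $sC+G$ satisfies $Cz=0$ exactly when it belongs to $N$. So $s$ is not an eigenvalue exactly when $\ker(sC+G)=N$.

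By (5), the eigenvalues are the roots of the determinant of $sC+G$ on $V$. This polynomial is nonzero at $s=1$, so there are finitely many. If $\lambda_1$ is the largest, the *dominant time constant* is

$$T^{\rm dom}=-1/\lambda_1 .$$

We set $T^{\rm dom}=\infty$ if $\lambda_1=0$, and $T^{\rm dom}=0$ if there is no eigenvalue. In every case, for finite $T>0$, the bound $T^{\rm dom}\le T$ says that no eigenvalue exceeds $-1/T$.

## 4 Dominant time constant optimization

### 4.1 The linear matrix inequality

The main result is (1), with a third equivalent condition on $E(t)=v(t)^\top Cv(t)$, which is twice the stored energy.

*For $C\succeq0$, $G\succeq0$ and $0<T<\infty$, the following are equivalent:*

- *(a) $TG-C\succeq0$;*
- *(b) every solution of (2) satisfies $E(t)\le e^{-2t/T}E(0)$ for all $t\ge0$;*
- *(c) $T^{\rm dom}\le T$.*

**(a) implies (b).** We have $dE/dt=-2v^\top Gv\le-(2/T)E$, so $e^{2t/T}E(t)$ is nonincreasing.

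**(b) implies (c).** If $\lambda$ and $z$ satisfy (4), then $v(t)=e^{\lambda t}z$ is a solution with $E(t)=e^{2\lambda t}E(0)$ and $E(0)>0$. Hence $\lambda\le-1/T$.

**(c) implies (a).** Fix $z\in V$ and $a\in(-1/T,0)$, and put $b=(aC+G)z\in V$. There is no eigenvalue in $[a,0]$. By (5), for each $s$ in this interval the equation

$$(sC+G)\,y(s)=b$$

has a unique solution $y(s)\in V$, and $y(a)=z$. The solution is differentiable in $s$ by Cramer's rule, and differentiating the equation gives $(sC+G)y'=-Cy$. The *impedance* $Z(s)=b^\top y(s)$ therefore satisfies

$$Z'=b^\top y'=y^\top(sC+G)\,y'=-y^\top Cy\le0. \tag{6}$$

Consequently

$$z^\top(aC+G)z=Z(a)\ge Z(0)=y(0)^\top G\,y(0)\ge0. \tag{7}$$

Letting $a\downarrow-1/T$ gives $z^\top(TG-C)z\ge0$. Adding a vector in $N$ to $z$ does not change this value, so (a) holds. ∎

The equivalence of (a) and (c) extends to $T=0$. Indeed, $T^{\rm dom}=0$ means that (c), and hence (a), holds for all $T>0$, which happens exactly when $-C\succeq0$. Thus

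$$T^{\rm dom}=\min\{\,T\ge0\mid TG-C\succeq0\,\}, \tag{8}$$

where the minimum of the empty set is $\infty$.

### 4.2 Quasiconvexity and sizing problems

Let $C(x)$ and $G(x)$ be symmetric matrices that depend affinely on design parameters $x\in\mathbf R^m$. Let $D$ be the convex set on which both are positive semidefinite. For $0\le T_{\max}<\infty$, §4.1 gives

$$\{x\in D\mid T^{\rm dom}(x)\le T_{\max}\}=\{x\in D\mid T_{\max}G(x)-C(x)\succeq0\}.$$

The set on the right is convex, since it is cut out of $D$ by the inequalities $z^\top(T_{\max}G(x)-C(x))z\ge0$, each affine in $x$. So $T^{\rm dom}$ is *quasiconvex* on $D$. This holds even if the ranks of $C(x)$ and $G(x)$ vary with $x$.

Minimizing a linear function $c^\top x$ under a delay bound and linear constraints is therefore the semidefinite program

$$\begin{array}{ll}\text{minimize}&c^\top x\\ \text{subject to}&T_{\max}G(x)-C(x)\succeq0\\ &C(x)\succeq0,\quad G(x)\succeq0,\quad Fx\le g.\end{array}$$

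Area and power are affine in $x$ in the models of [VBE96], so either can be the objective or one of the linear constraints. Minimizing $T_{\max}$ under the same constraints gives the minimum delay problem of that paper.

### 4.3 Comparison with earlier proofs

We know three other ways to prove that (c) implies (a).

- *Diagonalization* uses the spectral theorem for $C^{-1/2}GC^{-1/2}$. If $C$ is singular, the algebraic equations in (2) must first be eliminated, and the resulting inequality must then be transferred back to $C$ and $G$ [VBE96, Appendix A].

- *The extremal argument* minimizes $z^\top Gz/z^\top Cz$. One must show that the infimum is attained, with care where the denominator vanishes, and that a minimizer is an eigenvector. For a single symmetric matrix, Geck [Gec14] shows how to avoid the usual appeal to compactness. The proof of [NK24, Theorem 4] takes a quotient of this kind as the definition, so it does not include the passage to eigenvalues.

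- *The continuity argument* says that $sC+G$ cannot lose definiteness without becoming singular. This is the closest to our proof. It relies on the spectral theorem and continuity of eigenvalues, or on the facts that positive definite matrices form an open set and that invertible semidefinite matrices are definite.

In §4.1 these ingredients are replaced by the identity (6), which shows the sign directly. Integrating it gives

$$z^\top(aC+G)z=y(0)^\top Gy(0)+\int_a^0y(s)^\top Cy(s)\,ds,$$

a version for pencils of the familiar formula $A^{-1}=\int_0^\infty(A+sI)^{-2}ds$ for positive definite $A$.

The proof does not even presuppose that an eigenvalue exists. If $C\ne0$, then (a) fails for small $T$, and the existence of an eigenvalue follows. For $C=I$ this is the key step of the spectral theorem, which appears here as a consequence.

If the spectral theorem is taken for granted and $C$ is nonsingular, the diagonalization proof is also only a few lines long. In that case the saving is in prerequisites. For the full theorem, the separate treatment of singular matrices is saved as well.

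## 5 Example

Connect node 1 to ground and to node 2 by unit resistors, place a unit capacitor between node 2 and ground, and leave node 3 unconnected. Then

$$G=\begin{bmatrix}2&-1&0\\-1&1&0\\0&0&0\end{bmatrix},\qquad C=\mathbf{diag}(0,1,0).$$

Both matrices are singular, and $\det(sC+G)$ vanishes identically. On $V=\{z\mid z_3=0\}$ the determinant is $1+2s$, so $T^{\rm dom}=2$.

For a unit current $b=(0,1,0)$ we find $y(s)=(1,2,0)/(1+2s)$ and $Z(s)=2/(1+2s)$. Thus $Z'=-y_2^2$, as in (6), and $Z$ increases from the value $2$ as $s$ moves from $0$ toward the pole at $-1/2$. In agreement with (8), the form

$$z^\top(TG-C)z=\frac T2(2z_1-z_2)^2+\Big(\frac T2-1\Big)z_2^2$$

is nonnegative for all $z$ exactly when $T\ge2$.

## 6 Decay of the node voltages

The dominant time constant is also interpreted in [VBE96] as the time scale on which the slowest node voltage decays. We recover this without expanding $v$ in eigenvectors. Assume $0<T^{\rm dom}<\infty$, and let $v$ be a solution of (2) with floating components set to zero, so that $v(t)\in V$.

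**Upper bound.** By (2), $v(t)$ lies in the subspace $W=\{w\in V\mid Gw\in\operatorname{range}C\}$. The matrix $C$ is injective on $W$. Indeed, if $w\in W$, $Cw=0$ and $Gw=Cp$, then $w^\top Gw=w^\top Cp=0$. By (3), $Gw=0$, so $w\in N\cap V=\{0\}$.

Hence there is a matrix $L$ with $w=LCw$ for all $w\in W$. If $C$ is nonsingular, then $L=C^{-1}$. The Cauchy–Schwarz inequality for the form defined by $C$, followed by (b), gives

$$|v_k(t)|^2\le(LCL^\top)_{kk}\,E(t)\le(LCL^\top)_{kk}\,E(0)\,e^{-2t/T^{\rm dom}}.$$

**Lower bound.** Let $z$ satisfy (4) with $\lambda=\lambda_1$. Then $\frac{d}{dt}z^\top Cv=-z^\top Gv=\lambda_1z^\top Cv$, so

$$z^\top Cv(t)=e^{-t/T^{\rm dom}}\,z^\top Cv(0).$$

Suppose $z^\top Cv(0)\ne0$ for some such $z$. This is the assumption in [VBE96, §3.3] that the initial voltage excites the dominant mode. The two bounds then show that $T^{\rm dom}$ is the smallest $T>0$ for which all node voltages are $O(e^{-t/T})$.

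## 7 Conclusions

For symmetric positive semidefinite $C$ and $G$, the LMI description of the dominant time constant follows from two derivatives. The time derivative of the stored energy shows that the LMI excludes slow modes. The frequency derivative of an impedance shows that the absence of slow modes implies the LMI. Neither calculation depends on whether $C$ or $G$ is singular.

## References

[AK07] W. Achtziger and M. Kočvara. Structural topology optimization with eigenvalues. *SIAM Journal on Optimization*, 18(4):1129–1164, 2007.

[Cau26] W. Cauer. Die Verwirklichung von Wechselstromwiderständen vorgeschriebener Frequenzabhängigkeit. *Archiv für Elektrotechnik*, 17:355–388, 1926.

[Elm48] W. C. Elmore. The transient response of damped linear networks with particular regard to wideband amplifiers. *Journal of Applied Physics*, 19:55–63, 1948.

[FD85] J. P. Fishburn and A. E. Dunlop. TILOS: a posynomial programming approach to transistor sizing. In *Proceedings ICCAD'85*, pages 326–328, 1985.

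[Fos24] R. M. Foster. A reactance theorem. *Bell System Technical Journal*, 3(2):259–267, 1924.

[Gec14] M. Geck. Eigenvalues of real symmetric matrices. arXiv:1406.0259, 2014.

[LM06] M. Levitin and M. Marletta. A simple method of calculating eigenvalues and resonances in domains with infinite regular ends. arXiv:math/0611237, 2006.

[NK24] A. Nishioka and Y. Kanno. Variational analysis of unbounded and discontinuous generalized eigenvalue functions with application to topology optimization. arXiv:2405.04805, 2024.

[VBE96] L. Vandenberghe, S. Boyd, and A. El Gamal. Optimizing dominant time constant in RC circuits. Report, Stanford University, November 1996. Journal version in *IEEE Transactions on Computer-Aided Design*, 17(2):110–125, 1998. Section numbers refer to the report.

## A Agreement of the definitions for singular C or G

This appendix is not needed for the proofs above. In [VBE96, Appendix A], $T^{\rm dom}$ is defined in coordinates in which

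$$C=\begin{bmatrix}\widehat C&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad G=\begin{bmatrix}\widehat G_{11}&\widehat G_{12}&0\\ \widehat G_{12}^\top&\widehat G_{22}&0\\0&0&0\end{bmatrix},$$

with $\widehat C$ and $\widehat G_{22}$ positive definite. There $\lambda_1$ is the largest eigenvalue of the reduced system matrix

$$M=-\widehat C^{-1}\big(\widehat G_{11}-\widehat G_{12}\widehat G_{22}^{-1}\widehat G_{12}^\top\big).$$

(One display in the report has a plus sign inside the parentheses. The differential equation preceding it has the correct minus sign.)

The eigenvalues defined by (4) are unchanged when $C$ and $G$ are replaced by $S^\top CS$ and $S^\top GS$ with $S$ invertible. In the coordinates above, (4) reads

$$z_1\ne0,\qquad z_2=-\widehat G_{22}^{-1}\widehat G_{12}^\top z_1,\qquad Mz_1=\lambda z_1.$$

The two definitions therefore give the same eigenvalues and the same $T^{\rm dom}$.

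Finally, [VBE96] states (8) without the restriction $T\ge0$. This matters only for the empty circuit, since a negative $T$ satisfies $TG-C\succeq0$ only when $C=G=0$.
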